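# Minimax linear estimation of a value and a slope in white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value $f(0)$ and the slope $f'(0)$ are estimated together, by linear estimators, in a white noise model in which $f'$ is $\mathrm{Lip}(M)$. The loss is a weighted sum of the two squared errors. An explicit lower bound for the linear minimax risk is proved. For given $M$ and noise level it is attained at exactly one positive weight, and there the linear minimax estimator is found in closed form. Its two kernels trace a self-similar spiral. The error of the bound vanishes to exact order ten at that weight and is below 2.1% at every weight. Local linear fitting with the Epanechnikov kernel, with separate bandwidths for value and slope, is at least 98% efficient among linear estimators at every weight.

*AMS subject classifications.* Primary 62G05; secondary 62C20.

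*Key words and phrases.* White noise model, linear minimax estimation, vector functional, Fuller's problem, Epanechnikov kernel.

## 1. Introduction

Suppose that
$$dY(t)=f(t)\,dt+\sigma\,dW(t),\qquad t\in\mathbb R,$$
is observed, where $W$ is a Wiener process and $f$ lies in
$$\mathscr F_M=\{f\in L_2:\ |f'(x)-f'(y)|\le M|x-y|\}.$$
A pair $K=(K_0,K_1)$ of kernels in $L_2$ gives estimates $\hat T_i=\int K_i\,dY$ of $f(0)$ and $f'(0)$. For a weight $w>0$ put
$$r_w(K)=\sup_{f\in\mathscr F_M}E_f\big[(\hat T_0-f(0))^2+w^2(\hat T_1-f'(0))^2\big],\qquad R(w)=\inf_K r_w(K).$$
The loss is the average squared error of the estimated tangent line at the points $\pm w$. A change of scale with $\ell=(\sigma/M)^{2/5}$ gives $R_{M,\sigma}(w)=M^{2/5}\sigma^{8/5}R_{1,1}(w/\ell)$. We therefore take $M=\sigma=1$ and write $\mathscr F=\mathscr F_1$.

For a single functional the theory is well developed. Ibragimov and Khas'minskii (1984) and Donoho and Liu (1991) reduced the linear problem to a hardest one-dimensional subfamily. Zhao (1997) used this reduction to find the linear minimax estimator of $f(0)$ over $\mathscr F$, whose risk is $R_0\approx0.43189$. She deduced that the Epanechnikov kernel is 99% efficient, as Sacks and Ylvisaker (1981) had anticipated. Gao (2018) treated a boundary point, and Armstrong and Kolesár (2020) tabulated efficiencies of local polynomial estimators. The same reduction gives the risk $R_1\approx0.65433$ for $f'(0)$ alone.

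The reduction does not apply to two functionals, because one function must then produce both biases. The exact solutions of Pinsker (1980) and of Donoho, Liu and MacGibbon (1990) concern ellipsoids and other orthosymmetric sets. Juditsky and Nemirovski (2018) computed linear estimators that are minimax within a logarithmic factor for a class of finite-dimensional sets that includes cubes. We know of no earlier solution for the value and slope over $\mathscr F$. The two scalar risks give
$$\max(R_0,w^2R_1)\le R(w)\le R_0+w^2R_1,$$
which leaves a factor as large as 2.

In Theorem 1 we prove that
$$R(w)\ge L(w):=\max_{0\le\alpha\le1}\big\{R_0\alpha^{1/5}+w^2R_1(1-\alpha)^{3/5}\big\}.\tag{1}$$
Theorem 2 shows that equality holds at a weight $w_*\approx0.4822$ and gives the linear minimax estimator there. Its first component is Zhao's kernel, widened by 11%. In Section 3 we show that (1) is strict at every other weight, with a gap of order $|w-w_*|^{10}$ near $w_*$. We do not determine $R(w)$ exactly at those weights, but Section 4 shows that two Epanechnikov fits always achieve a risk of at most $L(w)/0.98$. Thus the conclusion of Sacks, Ylvisaker and Zhao extends to the joint problem, uniformly in $w$.

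## 2. Main results

Our kernels are built from the self-similar spline of Fuller (1960); see also Zelikin and Borisov (1994). The spline is classical, and we derive the facts that we need.

Let $q\approx0.2421214$ be the root in $(0,1)$ of $q+1/q=(3+\sqrt{33})/2$, and let $a_i=2/(1+q^i)$. Put
$$\Pi(s)=-s^4+4a_1s^3-6a_2s^2+4a_3s-a_4 .$$
Define $P=\Pi$ on $[1,1/q)$, extend it to $s>0$ by $P(qs)=-q^4P(s)$, and set $P(s)=0$ for $s\le0$.

**Lemma 1.** *The function $P$ is $C^3$ and is positive on $(1,1/q)$. Its positive zeros are the integer powers of $q$, they are simple, and $P^{(4)}=-24\operatorname{sgn}P$ a.e. Between consecutive zeros, $sP'(s)/P(s)$ is decreasing. Moreover,*
$$120\int_0^s|P|=(P'P''-3PP''')(s),\qquad 5\int_0^sP''^2=(4P'P''-2PP''')(s).\tag{2}$$

**Proof.** (i) Comparing coefficients gives
$$\Pi(s)+q^4\Pi(s/q)=-2(s-1)^4.$$
So the pieces of $P$ join with three continuous derivatives at $1$, and hence at each power of $q$. Also $P^{(j)}(s)=O(s^{4-j})$ as $s\downarrow0$.

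With $\xi=q+1/q$,
$$\Pi(1)=\frac{1-q}{1+q}\cdot\frac{(\xi-2)^2(\xi^2-3\xi-6)}{\xi(\xi-1)(\xi^2-2)}=0.$$
The first identity then gives $\Pi(1/q)=0$. Hence
$$\Pi(s)=(s-1)(1/q-s)(s^2-\mu s+\nu),$$
where $\mu=4a_1-1-1/q\approx1.31043$ and $\nu=qa_4\approx0.48258$. The last factor has no real zero. This proves the assertions about signs, zeros and $P^{(4)}$.

(ii) The first two factors contribute decreasing terms to $s\Pi'/\Pi$. The term from the third factor has a derivative with the sign of $-\mu s^2+4\nu s-\mu\nu$. This quadratic is less than $-0.01$ at $s=1$ and decreases for $s\ge1$.

(iii) We have $P''^2-2P'P'''=48|P|$, since both sides vanish at $0$ and have the same derivative a.e. Both formulas in (2) now follow by differentiation. $\square$

In $[1,1/q]$, the only zero of $P'''$ and the only zero of $P''$ are, respectively,
$$s_0=a_1\approx1.6101486,\qquad s_1=a_1+\sqrt{a_1^2-a_2}\approx2.4487972 .$$
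Thus $s_1=(1+z)s_0$, where $z=\{(9-\sqrt{33})/12\}^{1/2}$. Also $P'(s_0)\approx4.779909$ and $P(s_1)\approx7.966064$.

Next we bound the two biases together. Write
$$\beta_0(f)=\langle K_0,f\rangle-f(0),\qquad \beta_1(f)=\langle K_1,f\rangle-f'(0),$$
so that
$$r_w(K)=\|K_0\|^2+w^2\|K_1\|^2+\sup_{\mathscr F}(\beta_0^2+w^2\beta_1^2).$$

Let $\psi_0,\psi_1$ be $C^2$ functions on $[0,\infty)$ with bounded support, such that $\psi_0'(0)=-1$ and $\psi_1(0)=1$. They determine an even and an odd kernel,
$$K_0(t)=\tfrac12\psi_0''(|t|),\qquad K_1(t)=\tfrac12\operatorname{sgn}(t)\,\psi_1''(|t|).\tag{3}$$
Put $B_i=\int_0^\infty|\psi_i|$ and
$$\Gamma=\max_{0\le\theta\le\pi/2}\int_0^\infty\max\Big(\cos\theta\,\frac{|\psi_0|}{B_0},\ \sin\theta\,\frac{|\psi_1|}{B_1}\Big).$$
The number $\Gamma$ measures how far apart the two probability densities $|\psi_i|/B_i$ are. It is unchanged when the same change of variable is applied to both.

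**Lemma 2.** *Let $f\in\mathscr F$ have even part $f_0$ and odd part $f_1$. For the kernels (3),*
$$\beta_i(f)=\int_0^\infty\psi_if_i'',\qquad |\beta_i(f)|\le B_i,\qquad \frac{\beta_0(f)^2}{B_0^2}+\frac{\beta_1(f)^2}{B_1^2}\le\Gamma^2 .$$

**Proof.** We have $\langle K_i,f\rangle=\int_0^\infty\psi_i''f_i$. Two integrations by parts give the first formula. Next,
$$|f_0''(t)|+|f_1''(t)|=\max(|f''(t)|,|f''(-t)|)\le1 .$$
Hence $|\beta_i|\le B_i$, and $\cos\theta\,|\beta_0|/B_0+\sin\theta\,|\beta_1|/B_1\le\Gamma$. Maximize over $\theta$. $\square$

For bandwidths $h_0,h_1>0$ take
$$\psi_0(t)=\frac{h_0P(s_0(1-t/h_0))}{s_0P'(s_0)},\qquad \psi_1(t)=\frac{P(s_1(1-t/h_1))}{P(s_1)}.\tag{4}$$
By (2), $B_0=b_0h_0^2$ and $B_1=b_1h_1$, where
$$b_0=\frac{z^2}{10},\qquad b_1=\frac{3z}{5(1+z)}.$$
Define
$$H_0=\frac{12s_0^3}{b_0P'(s_0)}\approx386.306,\qquad H_1=\frac{12s_1^4}{b_1P(s_1)}\approx263.615 .$$
The exact values of the constants in (1) are
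$$R_0=5b_0^2H_0^{4/5},\qquad R_1=\tfrac53b_1^2H_1^{2/5}.$$

Given $0<\alpha<1$, put $\alpha_0=\alpha$ and $\alpha_1=1-\alpha$. Let $K^\alpha$ be the pair defined by (3) and (4) with $h_i=(H_i/\alpha_i)^{1/5}$.

The expression maximized in (1) is concave in $\alpha$, and its derivative is $B_0^2-w^2B_1^2$. The maximizer is therefore determined by
$$w=B_0/B_1=\text{const}\cdot\alpha^{-2/5}(1-\alpha)^{1/5}.\tag{5}$$
This relation is a diffeomorphism between $0<\alpha<1$ and $0<w<\infty$.

The lower bound comes from mixing an even and an odd function. The idea is related to the quadratic hull argument of Donoho, Liu and MacGibbon (1990).

**Theorem 1.** *Let $w>0$ and let $\alpha$ satisfy (5). Every pair $K$ of kernels in $L_2$ satisfies*
$$r_w(K)\ge L(w)+\|K_0-K_0^\alpha\|^2+w^2\|K_1-K_1^\alpha\|^2.\tag{6}$$
*In the other direction, with $B_0$ and $\Gamma$ computed for $K^\alpha$,*
$$r_w(K^\alpha)\le L(w)+B_0^2(\Gamma^2-1).\tag{7}$$

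**Proof.** (i) Since $P'''(s_0)=P''(s_1)=0$, both kernels $K_i^\alpha$ are $C^1$ on the whole line. By Lemma 1 and the choice of $h_i$,
$$(K_i^\alpha)''=-\alpha_iB_i\operatorname{sgn}\psi_i\quad\text{a.e. on }(0,\infty).$$
Thus $g_i=K_i^\alpha/(\alpha_iB_i)$ belongs to $\mathscr F$. By Lemma 2, the bias of $K_i^\alpha$ at $g_i$ is $-B_i$.

By (2), the ratio $\int_0^{s_i}P''^2\big/\int_0^{s_i}|P|$ is $96$ for $i=0$ and $16$ for $i=1$. After rescaling, this says that
$$\|K_0^\alpha\|^2=4\alpha_0B_0^2,\qquad \|K_1^\alpha\|^2=\tfrac23\alpha_1B_1^2.$$
Consequently
$$L(w)=\|K_0^\alpha\|^2+\alpha_0B_0^2+w^2\big(\|K_1^\alpha\|^2+\alpha_1B_1^2\big).\tag{8}$$
Since $B_0=wB_1$, Lemma 2 and (8) give (7).

(ii) For an arbitrary pair $K$ put $D_i=K_i-K_i^\alpha$. Then $\beta_i(g_i)=-B_i+\langle D_i,g_i\rangle$. On expanding the squares, the linear terms cancel:
$$\|K_i\|^2+\alpha_i\beta_i(g_i)^2=\|K_i^\alpha\|^2+\alpha_iB_i^2+\|D_i\|^2+\alpha_i\langle D_i,g_i\rangle^2.\tag{9}$$
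Average the risk of $K$ over $g_0$ and $g_1$ with probabilities $\alpha_0$ and $\alpha_1$. Discard the terms in $\beta_1(g_0)^2$ and $\beta_0(g_1)^2$. Then (8) and (9) give (6). $\square$

The same computation with $\alpha_i=1$ recovers the scalar results: the linear minimax kernel for $f^{(i)}(0)$ has bandwidth $H_i^{1/5}$ and risk $R_i$. For $i=0$ it is the kernel of Zhao (1997).

By (7), the lower bound is attained if $\Gamma=1$. The next lemma shows that this happens when $h_0=h_1=h$. In the variable $x=1-t/h$ the two densities are then
$$p_i(x)=\frac{s_i|P(s_ix)|}{S_i},\qquad 0\le x\le1,$$
where $S_i=\int_0^{s_i}|P|$. By (2), $S_0\approx0.336186$ and $S_1\approx4.008437$.

**Lemma 3.** *For $0\le\varepsilon\le1$ and $\{i,j\}=\{0,1\}$,*
$$\int_0^1(\varepsilon p_j-p_i)_+\le0.41\,\varepsilon^2 .$$

**Proof.** (i) Since $p_i(qx)=q^4p_i(x)$, the integral is $(1-q^5)^{-1}<1.001$ times the integral over $[q,1]$. On this interval $p_i$ has the single zero $x_i=1/s_i$. Divide it into
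$$I_1=[x_0,1],\qquad I_2=[x_1,x_0],\qquad I_3=[q,x_1].$$
On these intervals use, respectively, the coordinates
$$y=x-x_0\le0.379,\qquad y=x_0-x\le0.213,\qquad y=x_1-x\le0.167.$$
Expanding $P$ gives the following coefficients, each correct to within $0.001$.

| | $1$ | $y$ | $y^2$ | $y^3$ | $y^4$ |
|---|---|---|---|---|---|
| $p_0$ on $I_1$ | 0 | 4.156 | 24.664 | 48.796 | −32.192 |
| $p_1$ on $I_1$ | 0.666 | 6.028 | 15.284 | 3.204 | −21.968 |
| $p_0$ on $I_2$ | 0 | 4.156 | −24.664 | 48.796 | −32.192 |
| $p_1$ on $I_2$ | 0.666 | −6.028 | 15.284 | −3.204 | −21.968 |
| $p_0$ on $I_3$ | 0.172 | −0.953 | −2.266 | 21.407 | −32.192 |
| $p_1$ on $I_3$ | 0 | 0.806 | −7.277 | 21.894 | −21.968 |

The zero entries are exact.

In the interiors of $I_1$ and $I_3$, the points $s_0x<s_1x$ lie between the same consecutive zeros of $P$. So $p_0/p_1$ increases on each of these intervals, by Lemma 1. Its common value at $x=1$ and $x=q$ is about $1.4605$. Therefore
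$$p_1\ge0.68\,p_0\ \text{ on }I_1,\qquad p_0\ge p_1\ \text{ on }I_3.\tag{10}$$
Also $p_1$ is convex on $I_2$, because $P''\ge0$ on $[1,s_1]$. Its tangent at $x_1$ and its chord give
$$0.8(x-x_1)\le p_1\le0.67-3.1y\quad\text{on }I_2.\tag{11}$$

(ii) Consider $(\varepsilon p_1-p_0)_+$. On $I_1$ we have $p_1\le0.67+6.1y+15.3y^2+3.3y^3$, and
$$p_0/y-3p_1\ge2.14+6.3y+2.8y^2-42.1y^3>0,$$
since $42.1y^2<6.3$. The integrand is thus at most $(\varepsilon-3y)_+p_1$. Its integral is at most
$$\Big(\frac{0.67}6+\frac{6.1}{54}+\frac{15.3}{324}+\frac{3.3}{1620}\Big)\varepsilon^2\le0.274\,\varepsilon^2 .$$

On $I_2$ we have $p_0/y\ge4.15-24.7y+41.9y^2$. By (11),
$$p_0/y-4p_1\ge1.47-12.3y+41.9y^2>0,$$
the discriminant being negative. The contribution is at most $0.67\int_0^\infty(\varepsilon-4y)_+dy\le0.084\,\varepsilon^2$.

By (10), $I_3$ contributes nothing. The total is at most $0.358\,\varepsilon^2$.

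(iii) Consider $(\varepsilon p_0-p_1)_+$. On $I_1$, (10) bounds it by $(\varepsilon-0.68)_+p_0\le0.32\,\varepsilon^2p_0$. The table gives $\int_{I_1}p_0<0.95$, so the contribution is at most $0.304\,\varepsilon^2$.

On $I_2$ we have $p_0\le4.16y-24.6y^2+48.8y^3$. This cubic is increasing and is less than $0.25$ at $y=0.213$. By (11), the contribution is at most $(0.25\varepsilon)^2/1.6\le0.040\,\varepsilon^2$.

On $I_3$,
$$p_0\le0.173-0.95y+1.4y^2\le0.173,\qquad p_1/y\ge0.805-7.28y+18.2y^2 .$$
Hence
$$p_1/y-1.5p_0\ge0.545-5.86y+16.1y^2>0,$$
again by the discriminant. The contribution is at most $0.173\int_0^\infty(\varepsilon-1.5y)_+dy\le0.058\,\varepsilon^2$.

The total is at most $0.402\,\varepsilon^2$, and $0.402\times1.001<0.41$. $\square$

We can now solve the joint problem at one weight.

**Theorem 2.** *Let*
$$h_*=(H_0+H_1)^{1/5}\approx3.6523,\qquad \alpha_*=\frac{H_0}{H_0+H_1}\approx0.5944,\qquad w_*=\frac{z(1+z)}6h_*\approx0.4822.$$
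*For $w=w_*$ the unique linear minimax estimator of $(f(0),f'(0))$ is given by (3) and (4) with $h_0=h_1=h_*$. Its risk is*
$$R(w_*)=L(w_*)=\tfrac53(1+2\alpha_*)\,b_0^2h_*^4\approx0.47774 .$$

**Proof.** At $\alpha=\alpha_*$ both bandwidths equal $h_*$, and (5) gives $w=b_0h_*/b_1=w_*$. By Lemma 3, for $0\le\varepsilon\le1$,
$$\int\max(p_i,\varepsilon p_j)=1+\int(\varepsilon p_j-p_i)_+\le1+0.41\varepsilon^2\le\sqrt{1+\varepsilon^2}.$$
Taking $\varepsilon$ to be the smaller of $\tan\theta$ and $\cot\theta$ shows that $\Gamma=1$. Now (6) and (7) give minimaxity and uniqueness, and (8) gives the risk. $\square$

The proof also shows that the rhombus with vertices $\pm g_0,\pm g_1$ is a hardest subfamily for linear estimation at $w_*$.

**Corollary.** *For the estimator of Theorem 2, the plane curve $V(\tau)=(K_0,K_1)(h_*-\tau)$, $0<\tau<h_*$, satisfies $V(q\tau)=-q^2V(\tau)$. It avoids the origin and winds around it infinitely often as $\tau\downarrow0$.*

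**Proof.** The coordinates are positive multiples of $P''(s_i\tau/h_*)$, which gives the identity. The zeros of each coordinate are simple and form a geometric sequence with ratio $q$. Since $1<s_1/s_0<1/q$, the two sequences strictly interlace. So $V$ passes through the four quadrants in cyclic order. $\square$

Spirals are known in Fuller's problem with a two-dimensional control [Zelikin and Borisov (1994)]. Here $f$ is scalar, and the second dimension comes from the loss.

## 3. The linear minimax risk

At $w_*$ the sum of the two scalar risks is about $0.5840$, and $R(w_*)$ is 18% smaller. Simply using the two scalar minimax estimators together does not attain $R(w_*)$. At the function that is hardest for the slope, that pair has risk $\frac45R_0+w_*^2R_1\approx0.4976$.

At other weights the two bandwidths of $K^\alpha$ differ. The function $g_i$ with the shorter support can then be changed outside that support so as to bias the other estimate. This effect determines the error in (1).

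**Theorem 3.** *If $w>0$ and $w\ne w_*$, then $R(w)>L(w)$. There are constants $c,C>0$ such that, for all $w$ near $w_*$,*
$$c\,|w-w_*|^{10}\le R(w)-L(w)\le C\,|w-w_*|^{10}.$$

**Proof.** Let $\alpha$ satisfy (5). Then $(h_1/h_0)^5=H_1\alpha/\{H_0(1-\alpha)\}$. So $h_0=h_1$ only at $w_*$, and near $w_*$ the difference $|h_1-h_0|$ has exact order $|w-w_*|$.

(i) *Lower bound.* Label the indices so that $h_i<h_j$. Let $u\in\mathscr F$ be supported in $[h_i,h_j]$. Then $g_i\pm u\in\mathscr F$.

In the proof of Theorem 1, replace $g_i$ by these two functions, each with probability $\alpha_i/2$. The average of $\beta_i(g_i\pm u)^2$ is at least $\beta_i(g_i)^2$. The average of $\beta_j(g_i\pm u)^2$ is at least $\beta_j(u)^2=\langle K_j,u\rangle^2$. Hence, for every $K$,
$$r_w(K)-L(w)\ge w^{2j}\big(\|D_j\|^2+\alpha_i\langle K_j,u\rangle^2\big)\ge\frac{w^{2j}\alpha_i\langle K_j^\alpha,u\rangle^2}{1+\alpha_i\|u\|^2}.\tag{12}$$
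The last step is the Cauchy–Schwarz inequality applied to $\langle K_j^\alpha,u\rangle=\langle K_j,u\rangle-\langle D_j,u\rangle$.

Fix a smooth function $\omega$ supported in $(0,1)$ with $|\omega''|\le1$ and $\int\omega(x)P''(s_jx)\,dx\ne0$. Let $\rho$ be the largest number of the form $q^mh_j$ that does not exceed $h_j-h_i$. Thus $\rho>q(h_j-h_i)$. Take
$$u(t)=\rho^2\omega\big((h_j-t)/\rho\big).$$
Since $P''(qs)=-q^2P''(s)$, we get $|\langle K_j^\alpha,u\rangle|=c(h_j)\rho^5$, where $c(\cdot)$ is positive and continuous. Now (12) gives both the strict inequality and the lower estimate.

(ii) *Upper bound.* By (7) it suffices to show that $\Gamma\le1+C|h_1-h_0|^{10}$. Take either order of the indices $i,j$, and put $\kappa=h_i/h_j$ and $\delta=|\kappa-1|$. In the variable $x=1-t/h_i\le1$, the two densities are $p_i(x)$ and
$$\tilde p_j(x)=\kappa\,p_j\big(1-\kappa(1-x)\big),$$
where $p_0$ and $p_1$ vanish at negative arguments.

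Fix $A\ge1$ and let $\delta$ be small. On $(0,1]$ we have $p_j(x)\le Cx^4$ and $|p_j'(x)|\le Cx^3$ a.e. So the mass of $\tilde p_j$ on $x\le A\delta$ is at most $C_A\delta^5$. On $[A\delta,1]$,
$$\tilde p_j\le p_j+C/A,\qquad \tilde p_j\le C_1x^4,$$
with $C$ and $C_1$ independent of $A$.

The function $p_i(x)/x^4$ is invariant under $x\mapsto qx$. It has one zero in $[q,1]$, where its one-sided derivatives are nonzero. Hence $\{x\in(0,1]:p_i(x)<C_1\varepsilon x^4\}$ has measure $O(\varepsilon)$. On $[A\delta,1]$ the function $(\varepsilon\tilde p_j-p_i)_+$ vanishes outside this set. Lemma 3 therefore gives, for $0\le\varepsilon\le1$,
$$\int(\varepsilon\tilde p_j-p_i)_+\le(0.41+C'/A)\varepsilon^2+C_A\delta^5\varepsilon .$$

Choose $A$ with $C'/A\le0.002$. Since $C_A\delta^5\varepsilon\le0.002\,\varepsilon^2+C''\delta^{10}$,
$$\int\max(p_i,\varepsilon\tilde p_j)\le1+0.414\,\varepsilon^2+C''\delta^{10}\le\sqrt{1+\varepsilon^2}+C''\delta^{10}.$$
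This holds for both orders of the indices, and the bound on $\Gamma$ follows. $\square$

## 4. The relative efficiency of the local linear estimator

A local linear fit with Epanechnikov weights has intercept and slope kernels
$$E_0(t)=\frac3{4h_0}\Big(1-\frac{t^2}{h_0^2}\Big)_+,\qquad E_1(t)=\frac{15t}{4h_1^3}\Big(1-\frac{t^2}{h_1^2}\Big)_+ .$$
We allow the two estimates to come from fits with different bandwidths. In this section $\psi_i$, $B_i$ and $\Gamma$ refer to the pair $E=(E_0,E_1)$.

This pair has the form (3). With $u=t/h_i\in[0,1]$,
$$\psi_0=\tfrac18h_0(1-u)^3(3+u),\qquad \psi_1=\tfrac18(1-u)^3(8+9u+3u^2).$$
Direct integration gives
$$B_0=\frac{h_0^2}{10},\qquad B_1=\frac{5h_1}{16},\qquad \|E_0\|^2=\frac3{5h_0},\qquad \|E_1\|^2=\frac{15}{7h_1^3}.$$
The mass of $\psi_i/B_i$ beyond $uh_i$ is $G_i(u)$, where
$$G_0(u)=(1-u)^4\Big(1+\frac u4\Big),\qquad G_1(u)=(1-u)^4\Big(1+\frac{4u+u^2}5\Big).$$

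We use the theorem of Prékopa (1973): integrating a log-concave function over one of its variables leaves a log-concave function of the others.

**Lemma 4.** *If $4/7\le h_1/h_0\le7/4$, then $\Gamma^2\le1.022$.*

**Proof.** (i) Each $\psi_i''$ is log-concave on $[0,h_i]$, and so is its repeated tail integral $\psi_i$. As $\psi_i$ also decreases, $e^y\psi_i(e^y)$ is log-concave in $y$.

In the variable $y=\log(t/h_0)$ the two densities therefore have the form $\pi_0(y)$ and $\pi_1(y-s)$. Here $s=\log(h_1/h_0)$, and $\pi_0,\pi_1$ are fixed log-concave densities. The integral that defines $\Gamma$ equals
$$\cos\theta+\sin\theta-\int\min\{\cos\theta\,\pi_0(y),\ \sin\theta\,\pi_1(y-s)\}\,dy .$$
The integrand is log-concave in $(y,s)$. So the last integral is log-concave in $s$, and its minimum over an interval occurs at an endpoint. It suffices to treat $h_1/h_0=7/4$ and $h_1/h_0=4/7$.

(ii) For unit bandwidths, the functions $\lambda_i=-\psi_i'/\psi_i$ are positive and increasing. Explicitly,
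$$\lambda_0(u)=\frac3{1-u}-\frac1{3+u},\qquad \lambda_1(u)=\frac3{1-u}-\frac{9+6u}{8+9u+3u^2}.$$
The last fraction lies in $[3/4,9/8]$, so $\frac58\lambda_0\le\lambda_1\le\lambda_0$.

It follows that $\psi_1/\psi_0$ increases on the common support when $h_1/h_0=7/4$, and decreases there when $h_1/h_0=4/7$. In both cases the density with shorter support supplies the maximum on an initial interval, and the other density supplies it afterward. By the Cauchy–Schwarz inequality, $\Gamma^2$ is at most the maximum over $0\le u\le1$ of
$$(1-G_0(u))^2+G_1(4u/7)^2\qquad\text{or}\qquad(1-G_1(u))^2+G_0(4u/7)^2,$$
respectively. The first expression is the larger, since $G_0\le G_1$.

(iii) Put
$$U(u)=10^4\,G_1(4u/7)^2,\qquad Z(u)=10^4\{1.022-(1-G_0(u))^2\}.$$
We must show that $U\le Z$. Both functions decrease, so it is enough to check $U(u')\le Z(u'')$ on each cell $[u',u'']$ of a partition of $[0,1]$. The following table does this.

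| $u'$ | 0 | .04 | .12 | .22 | .32 | .40 | .47 | .53 | .58 | .62 | .66 | .70 | .75 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $u''$ | .04 | .12 | .22 | .32 | .40 | .47 | .53 | .58 | .62 | .66 | .70 | .75 | 1 |
| $U(u')\le$ | 10000 | 8620 | 6315 | 4159 | 2643 | 1787 | 1238 | 887 | 662 | 518 | 401 | 308 | 217 |
| $Z(u'')\ge$ | 10017 | 8758 | 6505 | 4305 | 2867 | 1905 | 1294 | 919 | 695 | 528 | 409 | 312 | 220 |

$\square$

**Theorem 4.** *For every $w>0$ there are bandwidths $h_0,h_1$ for which*
$$0.98\,r_w(E)\le L(w)\le R(w)\le r_w(E).$$

**Proof.** Only the first inequality remains to be proved.

(i) For $0<\alpha<1$ choose
$$h_0^5=\frac{15}{\alpha},\qquad h_1^5=\frac{1152}{35(1-\alpha)}.$$
Then $\|E_0\|^2=4\alpha B_0^2$ and $\|E_1\|^2=\frac23(1-\alpha)B_1^2$. As $h_1/h_0$ increases from $4/7$ to $7/4$, the ratio $B_0/B_1$ decreases from $w_+\approx1.982$ to $w_-\approx0.322$.

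For $w_-\le w\le w_+$ take the $\alpha$ with $B_0=wB_1$. By Lemmas 2 and 4,
$$r_w(E)\le B_0^2\big\{5\alpha+\tfrac53(1-\alpha)+0.022\big\}=1.0044\,R_0'\alpha^{1/5}+1.0132\,w^2R_1'(1-\alpha)^{3/5},$$
where
$$R_0'=\frac{15^{4/5}}{20}\approx0.43636,\qquad R_1'=\frac{125}{768}\Big(\frac{1152}{35}\Big)^{2/5}\approx0.65842 .$$
Now $R_0/R_0'>0.989>0.98\times1.0044$ and $R_1/R_1'>0.9937>0.98\times1.0132$. The claim follows from (1).

(ii) For $w<w_-$ keep the bandwidths used at $w_-$, namely $h_0\approx1.76245$ and $h_1\approx3.08429$. The quantity $\beta_0^2+w^2\beta_1^2$ is a convex combination of $\beta_0^2$ and $\beta_0^2+w_-^2\beta_1^2$. It is therefore at most $B_0^2+0.022\,w^2B_1^2$, and
$$r_w(E)\le0.4370+0.0935\,w^2 .$$
Taking $\alpha=0.96$ in (1) gives $L(w)\ge0.4283+0.0948\,w^2$, which is enough.

(iii) For $w>w_+$ keep the bandwidths used at $w_+$, namely $h_0\approx3.53911$ and $h_1\approx2.02235$. Then
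$$\beta_0^2+w^2\beta_1^2\le1.022B_0^2+(w^2-w_+^2)B_1^2=0.022B_0^2+w^2B_1^2,$$
so $r_w(E)\le0.2041+0.6585\,w^2$. Taking $\alpha=0.02$ in (1) gives $L(w)\ge0.1974+0.6464\,w^2$. Hence
$$L(w)-0.98\,r_w(E)\ge0.001\,w^2-0.003>0.\qquad\square$$

The second bandwidth cannot be dropped. Suppose that $h_0=h_1=h$, and take $f\in\mathscr F$ with $f''=1$ on $[-h,h]$. Then
$$r_{w_*}(E)\ge\frac3{5h}+\frac{15w_*^2}{7h^3}+\frac{h^4}{100}.$$
The right side is convex in $h$. Its minimum lies between $h=1.90$ and $h=1.91$ and exceeds $0.5186$. By Theorem 2, a single local linear Epanechnikov fit is thus less than 92.2% efficient at $w_*$. With two bandwidths, no linear estimator can reduce the risk by more than 2%, whatever the weight.
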